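\documentclass[11pt,reqno]{amsart}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cJ}{\mathcal{J}_{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Exp}{{\sf E}}
\newcommand{\Pro}{{\sf P}}
\newcommand{\qv}{\langle u\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Limits of CUSUM optimality]{Limits of CUSUM optimality under Lorden's criterion for fractional diffusion-type processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chronopoulou and Fellouris showed that the CUSUM test solves Lorden's original problem when a fractional Brownian motion with Hurst index $H$ acquires a polynomial drift term with exponent $H+1/2$. Working in their change-point model, we prove a converse: if the log-likelihood ratio is continuous and its quadratic variation is deterministic and unbounded, then optimality at a single false alarm level forces this variation to be linear. For exponents strictly between $H$ and $H+1/2$, the CUSUM test has infinite worst-case delay, and we obtain a three-term expansion of the minimax delay, which grows polynomially in the period of false alarms. For exponents above $H+1/2$, the minimax delay is zero. We also treat fractional diffusions whose drift function grows like $x^{a}$, $0\le a\le1$, with a matching bound on its derivative. Their minimax delay grows at least polynomially if $a<1-1/(2H)$. It is zero if $a>1-1/(2H)$, which includes the fractional Ornstein--Uhlenbeck process for every $H$.
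\end{abstract}

\maketitle

\section{Introduction}
A rule that monitors a stochastic system for a change should react quickly and should seldom raise a false alarm. Lorden \cite{lord} made this precise by asking for the smallest expected delay, under the least favorable change-point and history, among the rules whose mean time to a false alarm is at least $\gamma$. We denote this minimax delay by $\cV(\gamma)$. It is attained by Page's CUSUM test \cite{page} for independent and identically distributed observations (Moustakides \cite{m86}) and for a Brownian motion that acquires a linear drift (Shiryaev \cite{shir}, Beibel \cite{beib}).

For more general dynamics, Moustakides \cite{m04} proposed to measure time by the accumulated Kullback--Leibler information. Chronopoulou and Fellouris \cite{CF} proved that the CUSUM test is optimal in this modified sense when a fractional Brownian motion (fBm) with Hurst index $H$ turns into a fractional Ornstein--Uhlenbeck (fOU) process, or acquires a polynomial drift term with any exponent above $H$. For the exponent $H+1/2$ the information is proportional to time, so that they obtained optimality for Lorden's \textit{original} criterion as well. Their argument does not tell whether this stronger conclusion holds in their other examples, or what the minimax delay is in actual time.

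In the present work, we address these questions in the model of \cite{CF}. We first show that, when the information is deterministic, their sufficient condition is necessary, even if optimality is required for only one value of $\gamma$. Thus, $H+1/2$ is the only exponent for which the CUSUM test solves Lorden's problem. We then find $\cV(\gamma)$ on both sides of this exponent. Above it, $\cV(\gamma)=0$. Below it, every CUSUM test has infinite worst-case delay, and we prove a lower bound for arbitrary rules that is sharp to three terms as $\gamma\to\infty$. For instance, for a linear drift with unit slope,
\begin{equation}\label{linear}
\cV(\gamma)=0\quad\text{if } H<1/2,\qquad \cV(\gamma)\sim 2\lambda_H\,\gamma^{2H-1}\log\gamma\quad\text{if } H\ge 1/2,
\end{equation}
where $\lambda_H=2H\,\Gamma(3-2H)\Gamma(H+1/2)/\Gamma(3/2-H)$. The case $H=1/2$ is the classical one.

The same threshold governs fractional diffusions. A drift function that grows like $x^a$ produces along a fBm a drift term of order $t^{1+aH}$. For $0\le a\le 1$, and under a bound on the derivative of the drift function, we show that $\cV(\gamma)$ grows at least polynomially if $1+aH<H+1/2$ and vanishes if $1+aH>H+1/2$. In particular, the CUSUM test is never Lorden-optimal for a change from fBm to fOU. The reason is that, with a probability whose decay in time is not integrable, the pre-change path stays in a region where a change would be seen almost at once.

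The asymptotic theory of Lai \cite{lai} and of Liang, Tartakovsky and Veeravalli \cite{LTV} expresses the delay as the time needed to collect $\log\gamma$ units of information after the change. In our polynomial models this time tends to zero or to infinity with the change-point, and the answers have a different form. Mei constructed dependent sequences for which the CUSUM test is asymptotically suboptimal \cite{mei06}, and showed that a finite delay can coexist with an infinite mean time to a false alarm \cite{mei08}; see \cite{arl} for a recent critique of this constraint. Our results on vanishing delay exhibit an extreme form of Mei's phenomenon in the standard fractional models. They reveal a defect of the criterion there, and do not provide practical rules. A different criterion for a drift in fBm is studied in \cite{interval}.

Section 2 contains the results for general continuous log-likelihood ratios, Section 3 applies them to fractional processes, and Section 4 concludes.

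\section{Lorden's criterion for continuous-path processes}
\subsection{Problem formulation}
Let $\{\xi_t\}$ be the coordinate process on the space of continuous paths starting from $0$, and $\{\cF_t\}$ its filtration. The measures $\Pro_\infty$ (no change) and $\Pro_0$ (immediate change) are equivalent on every $\cF_t$, and the filtration is augmented in the usual way on bounded time intervals. We assume that the log-likelihood ratio $u_t:=\log(d\Pro_0/d\Pro_\infty)|_{\cF_t}$ is continuous, with $u_0=0$, and we call
$$A_t:=\tfrac12\qv_t$$
the \textit{clock}. Then $u-A$ is a local martingale under $\Pro_0$, and $u+A$ is one under $\Pro_\infty$. As in \cite{CF}, a change at time $\tau$ is described by
\begin{equation}\label{model}
\frac{d\Pro_\tau}{d\Pro_\infty}\Big|_{\cF_t}=\exp(u_t-u_{t\wedge\tau}).
\end{equation}
Hence $\Pro_\tau$ and $\Pro_0$ have the same conditional law given $\cF_\tau$, and Lorden's problem reads
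$$\cV(\gamma):=\inf\{\cJ[T]:\Exp_\infty[T]\ge\gamma\},\qquad
\cJ[T]:=\sup_{\tau\ge0}\,\operatorname{esssup}\,\Exp_0[(T-\tau)^+\,|\,\cF_\tau],$$
where $T$ ranges over $\{\cF_t\}$-stopping times and $0<\gamma<\infty$. The rule $T\equiv\gamma$ shows that $\cV(\gamma)\le\gamma$. The CUSUM test is
$$S_c:=\inf\{t\ge0:y_t\ge c\},\qquad y_t:=u_t-\underline u_t,\qquad \underline u_t:=\inf_{s\le t}u_s .$$
We call it \textit{$\cJ$-optimal at level $\gamma$} if $\Exp_\infty[S_c]=\gamma$ and $\cJ[S_c]=\cV(\gamma)$ for some $c>0$. Throughout, $C$ is a positive constant that may change from line to line.

In the next two subsections the clock is deterministic and $A_t\to\infty$. By L\'evy's theorem, the increments of $u$ are then independent of the past, and $u_t=\sqrt2\,B_{A_t}\pm A_t$, where $B$ is a standard Brownian motion and the sign is $+$ under $\Pro_0$ and $-$ under $\Pro_\infty$. If $\psi$ is smooth and $\psi'(0)=0$, It\^o's rule shows that
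\begin{equation}\label{ito}
\psi(y_t)-\int_0^t(\psi''\pm\psi')(y_s)\,dA_s
\end{equation}
is a local martingale. It is a martingale when $\psi'$ grows at most exponentially. The integrand equals $1$ for $g(z):=e^{-z}+z-1$ under $\Pro_0$, and for $h(z):=e^z-z-1$ under $\Pro_\infty$. Finally, time reversal of $B$ shows that $y_t$ has the law of $\sup_{s\le t}u_s$, whence
\begin{equation}\label{tail}
\Pro_\infty(y_t>z)\le e^{-z},\qquad z\ge0.
\end{equation}

\subsection{Main result}
\begin{theorem}\label{rigid}
Suppose that $\qv_t$ is deterministic and tends to infinity. The following are equivalent:
\begin{enumerate}
\item[(i)] the CUSUM test is $\cJ$-optimal at some level $\gamma$;
\item[(ii)] it is $\cJ$-optimal at every level $\gamma$;
\item[(iii)] $\qv_t$ is proportional to $t$.
\end{enumerate}
\end{theorem}

That (iii) implies (ii) is \cite[Theorem 2.1]{CF}, so our task is to deduce (iii) from (i). The first lemma converts a gain in the period of false alarms into a gain in delay.

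\begin{lemma}\label{strict}
Let $T$ be a stopping time that is a functional of $u$. If $\cJ[T]\le d<\infty$ and $\Exp_\infty[T]>\gamma$, then $\cV(\gamma)<d$.
\end{lemma}

\begin{proof}
By the independence of increments, $\Exp_0[T|\cF_t]$ is a Brownian martingale evaluated at time $A_t$. Thus $V_t:=\Exp_0[T|\cF_t]-t$ is continuous, with $V_0>0$ and $V_T=0$. For $0<\eps<V_0$, let $T_\eps:=T\wedge\inf\{t:V_t\le\eps\}$, so that $V_{T_\eps}=\eps$. On $\{T_\eps>\tau\}$, optional sampling gives
$$\Exp_0[T_\eps-\tau\,|\,\cF_\tau]=V_\tau-\eps\le d-\eps .$$
Moreover, $\Exp_0[T-T_\eps]=\eps$. Hence, for every $n$, $T_\eps\wedge n\uparrow T\wedge n$ as $\eps\downarrow0$, almost surely under $\Pro_0$ and therefore under $\Pro_\infty$. It follows that $\Exp_\infty[T_\eps]\ge\gamma$ for small $\eps$.
\end{proof}

Fix $c$. For $x\in[0,c]$, let $S^{t,x}$ be the alarm time of the CUSUM test restarted at time $t$ from the value $x$, that is, the first $r\ge t$ with
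$$\max\Bigl(x+u_r-u_t,\ u_r-\inf_{t\le s\le r}u_s\Bigr)\ge c .$$
Set $D_i(t,x):=\Exp_i[S^{t,x}-t]$ for $i=0,\infty$. The time $S^{t,x}$ is independent of $\cF_t$, is nonincreasing in $x$, and increases to $S^{t,0}$ as $x\downarrow0$. Since $\{S_c>t,\ y_t<x\}$ has positive probability for every $x>0$,
\begin{equation}\label{worst}
\cJ[S_c]=\sup_{t\ge0}D_0(t,0).
\end{equation}
Let $\phi(s):=\inf\{t:A_t\ge s\}$ be the left-continuous inverse of the clock. We now show that an optimal CUSUM test must be an equalizer.

\begin{lemma}\label{equal}
If $S_c$ is $\cJ$-optimal at level $\gamma$ and $d:=\cJ[S_c]$, then $D_0(\phi(s),0)=d$ for every $s>0$.
\end{lemma}

\begin{proof}
Note that $d\le\gamma<\infty$. Suppose that $D_0(t_1,0)<d$, where $t_1=\phi(s)$ and $s>0$. Choose $0\le t_0<t_1$ with $t_1-t_0+D_0(t_1,0)\le d$. By the definition of $\phi$, $A_{t_0}<A_{t_1}$.

Put $Y:=y_{t_1}$ and $Z:=u_{t_1}-u_{t_0}$. Let $\pi$ be the conditional $\Pro_0$-law of $(Y,Z)$ given $\cF_{t_0}$ and $\{S_c>t_1\}$; it depends on the past only through $y_{t_0}$. Let $F_Y,F_Z$ be its marginal distribution functions and set $\tilde Y:=F_Y^{-1}(F_Z(Z))$. This is a nondecreasing function of $Z$, and it has the same law as $Y$ under $\pi$, because $F_Z$ is continuous. Define
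$$T:=S_c\ \text{ on }\{S_c\le t_1\},\qquad T:=S^{t_1,\tilde Y}\ \text{ on }\{S_c>t_1\}.$$
For $\tau\le t_0$, the conditional delays of $T$ and $S_c$ coincide, since $\tilde Y$ and $Y$ have the same conditional law. For $t_0<\tau<t_1$, the conditional delay of $T$ is at most $t_1-t_0+D_0(t_1,0)$. For $\tau\ge t_1$, it is at most $D_0(\tau,0)$. Thus $\cJ[T]\le d$. By Lemma \ref{strict}, we reach a contradiction if $\Exp_\infty[T]>\Exp_\infty[S_c]$.

Write $f:=D_\infty(t_1,\cdot)$. After a change of measure on $[t_0,t_1]$, it suffices to prove that
\begin{equation}\label{rearr}
\int e^{-Z}f(\tilde Y)\,d\pi>\int e^{-Z}f(Y)\,d\pi .
\end{equation}
Since $\Exp_\infty[S_c]<\infty$, the right-hand side is almost surely finite, and $f$ is finite on $(0,c]$. Also $f(c/3)>f(2c/3)$, because $S^{t_1,2c/3}<S^{t_1,c/3}$ whenever $u$ rises by $c/3$ before it falls by $c/3$.

We argue as in the Hardy--Littlewood rearrangement inequality. The right-hand side of \eqref{rearr} equals
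$$\int_0^\infty\!\!\int_0^\infty\pi\bigl(e^{-Z}>z_1,\ f(Y)>z_2\bigr)\,dz_1\,dz_2 .$$
The integrand is at most the smaller of the probabilities of the two events. It equals this minimum when $Y$ is replaced by $\tilde Y$, since the events are then nested.

Now take $e^{2c}<z_1<e^{3c}$ and $f(2c/3)<z_2<f(c/3)$. Paths of $u$ on $[t_0,t_1]$ that are close to a monotone fall by $c$ cause no alarm and give $Z>-2c$, $Y<c/3$. Paths close to a fall by $4c$ followed by a rise by $5c/6$ cause no alarm and give $Z<-3c$, $Y>2c/3$. Both sets of paths have positive probability, so each event can occur without the other. The integrand is therefore strictly below the minimum on this rectangle, which proves \eqref{rearr}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
Assume (i). Let $\sigma$ have the $\Pro_0$-law of $A_{S_c}$. It is the passage time to $c$ of a reflected Brownian motion with drift, so its support is $[0,\infty)$. Lemma \ref{equal} states that
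\begin{equation}\label{conv}
\Exp[\phi(s+\sigma)]-\phi(s)=d,\qquad s>0 .
\end{equation}
Fix $r>0$ and put $\chi(s):=\phi(s+r)-\phi(s)$ for $s>0$. By \eqref{conv}, $0\le\chi\le d/\Pro(\sigma\ge r)$ and $\Exp[\chi(s+\sigma)]=\chi(s)$.

We use the standard martingale proof of the Choquet--Deny theorem \cite{CD}. If $\sigma_1,\sigma_2,\dots$ are independent copies of $\sigma$, then $\chi(s+\sigma_1+\dots+\sigma_n)$ is a bounded martingale. Its limit is constant by the Hewitt--Savage law, so $\chi(s+\sigma_1)=\chi(s)$ almost surely. As $\chi$ is left-continuous and $\sigma$ has full support, $\chi$ is constant on $(0,\infty)$.

This holds for every $r$, and $\phi$ is increasing. Hence $\phi(s)=\phi(0+)+ks$ for $s>0$, where $k\,\Exp[\sigma]=d$. Finally, \eqref{worst} gives $d\ge D_0(0,0)=\phi(0+)+d$. Thus $\phi(0+)=0$ and $A_t=t/k$.
\end{proof}

\subsection{The case of a sublinear clock}
We next determine what arbitrary rules can achieve when the clock is a concave power. We write $\gamma_{\rm E}=0.577\ldots$ for Euler's constant.

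\begin{theorem}\label{sharp}
Suppose that $\qv_t=vt^p$, where $v>0$ and $0<p<1$. Then $\cJ[S_c]=\infty$ for every $c>0$. Moreover, with $L:=\log(v\gamma^p/2)$, as $\gamma\to\infty$,
\begin{equation}\label{expansion}
\cV(\gamma)=\frac{2\gamma^{1-p}}{vp}\Bigl[L-\log L+\log\frac{p}{1-p}+\gamma_{\rm E}-1+o(1)\Bigr].
\end{equation}
\end{theorem}

The lower bound rests on the next lemma, according to which a small delay forces false alarms in every long window. Its first step is the inequality of \cite[Theorem 2]{m04}, whose short proof we include.

\begin{lemma}\label{window}
Let the clock be deterministic, $t<t'$ and $c\ge1$. Suppose that a stopping time $T$ satisfies $\Exp_0[(A_{T\wedge t'}-A_\tau)^+|\cF_\tau]\le c-1$ for all $\tau\in[t,t']$. Then
$$\Pro_\infty(T>t')\le\frac{e^c+(c+1)^2}{e^c+A_{t'}-A_t}\ \Pro_\infty(T>t).$$
\end{lemma}

\begin{proof}
Conditioning $\Pro_\infty$ and $\Pro_t$ on $\{T>t\}$ and shifting time, we may assume that $t=0$ and $T>0$. Let $S:=T\wedge t'$. A change of measure and an integration by parts give
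\begin{align*}
\Exp_\infty\int_0^Se^{y_s}dA_s&=\Exp_0\int_0^Se^{-\underline u_s}dA_s
=\Exp_0\Bigl[A_S+\int_0^S(A_S-A_s)\,de^{-\underline u_s}\Bigr]\\
&\le(c-1)\,\Exp_0[e^{-\underline u_S}]=(c-1)\,\Exp_\infty[e^{y_S}].
\end{align*}
For the inequality, we approximate the last integral by sums with right endpoints and condition each term on the past at its endpoint.

By \eqref{ito}, the left-hand side equals $\Exp_\infty[1+(y_S-1)e^{y_S}]$, so $\Exp_\infty[(c-y_S)e^{y_S}]\ge0$. With $\Psi(z):=(c+1-z)e^z$, we obtain
$$A_{t'}\,\Pro_\infty(T>t')\le\Exp_\infty[A_S]=\Exp_\infty[h(y_S)]\le\Exp_\infty[e^{y_S}]\le\Exp_\infty[\Psi(y_S)].$$
The function $\Psi$ increases on $[0,c]$ to its maximum $e^c$. The last expectation is therefore at most $e^c\,\Pro_\infty(T\le t')+\Exp_\infty[\Psi(y_{t'}\wedge c)]$. By \eqref{tail},
$$\Exp_\infty[\Psi(y_{t'}\wedge c)]\le c+1+\int_0^c(c-z)\,dz\le(c+1)^2,$$
and the claim follows by rearranging.
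\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Write $A'$ for the derivative of the clock. By concavity, $D_0(t,0)\ge g(c)/A'(t)\to\infty$ as $t\to\infty$, so \eqref{worst} gives the first claim.

Fix $w\in\mathbb R$ and set
$$x:=L-\log L+\log\frac p{1-p}-1+w,\qquad d:=\frac{x}{A'(\gamma)},\qquad \ell:=\frac{\gamma}{(1-p)x},$$
and $t_z:=\gamma+z\ell$. As $\gamma\to\infty$, uniformly for bounded $z$,
\begin{equation}\label{scale}
d\,A'(t_z)=x-z+o(1),\qquad \ell A'(t_z)\,e^{-x-1}\to e^{-w}.
\end{equation}
We will compare the two integrals
\begin{equation}\label{ints}
\begin{split}
\int_{\mathbb R}\bigl[\Pro_\infty(T>t_z)-\mathbf 1_{\{z<0\}}\bigr]dz&=\frac{\Exp_\infty[T]-\gamma}{\ell},\\
\int_{\mathbb R}\bigl[\exp(-e^{z-w})-\mathbf 1_{\{z<0\}}\bigr]dz&=w-\gamma_{\rm E}.
\end{split}
\end{equation}

\textit{Lower bound.} For each $\gamma$, let $T$ be any rule with $\cJ[T]\le d$. By concavity, Lemma \ref{window} applies on $[t,t']$ with any $c\ge1+d\,A'(t)$. For fixed $z$ and $\eta>0$, \eqref{scale} then yields
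$$\Pro_\infty(T>t_{z+\eta})\le\frac{1+o(1)}{1+\eta e^{z-w}}\ \Pro_\infty(T>t_z).$$
We iterate over a finite grid and let $\gamma\to\infty$. We then let the mesh tend to $0$ and the first grid point tend to $-\infty$. This gives
$$\limsup_{\gamma\to\infty}\Pro_\infty(T>t_z)\le\exp(-e^{z-w}).$$

To dominate the integrand, divide $[\gamma,\infty)$ into windows on which $A$ increases by $e^{x+1}$, and apply the lemma with $c=x+1$. For large $\gamma$, each window multiplies the survival probability by at most $2/3$. Also $\ell\le\gamma$, so for $z>0$,
$$A_{t_z}-A_\gamma\ge z\ell A'(t_z)\ge z(1+z)^{p-1}\ell A'(\gamma).$$
Hence $\Pro_\infty(T>t_z)\le C\exp(-z^p/C)$ for $z>0$. For $z<0$, the first integrand in \eqref{ints} is nonpositive. By Fatou's lemma,
$$\limsup_{\gamma\to\infty}(\Exp_\infty[T]-\gamma)/\ell\le w-\gamma_{\rm E}.$$
If $w<\gamma_{\rm E}$, it follows that $\cV(\gamma)\ge d$ for all large $\gamma$.

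\textit{Upper bound.} We use a CUSUM statistic with a linearly decreasing threshold. Let $r:=\gamma/x^2$ and
$$c(t):=x+1-\frac{t+r-\gamma}{\ell},\qquad T:=2\gamma\wedge\inf\{t:y_t\ge c(t)\}.$$
For large $\gamma$ we have $px\le c(t)\le2x$ on $[0,2\gamma]$. Since the convex function $A'$ lies above its tangent at $\gamma$, we also have $c(t)-1\le d\,A'(t+r)$.

On $\{T>\tau\}$ we have $A_T-A_\tau\le\sigma$, where $\sigma$ is the clock time that the CUSUM statistic, restarted from $0$ at $\tau$, needs to reach $c(\tau)$. This variable is independent of $\cF_\tau$ and has $\Pro_0$-mean $g(c(\tau))$. Its expected residual value never exceeds this mean, so $\Exp_0[\sigma^2]\le2g(c(\tau))^2\le8x^2$.

If $T\le\tau+r$, then $T-\tau\le\sigma/A'(\tau+r)$. Otherwise, $T-\tau\le(T-\tau)^2/r\le\sigma^2/(rA'(2\gamma)^2)$. Therefore
\begin{equation}\label{updelay}
\cJ[T]\le d+\frac{e^{-px}}{A'(3\gamma)}+\frac{8x^4}{\gamma A'(2\gamma)^2}=\frac{x+o(1)}{A'(\gamma)} .
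\end{equation}

We turn to false alarms. By \eqref{tail}, $\Exp_\infty[h(y_t\wedge2x)]\le2x$. Optional sampling of $h(y)-A$ thus gives, for $0\le t<t'<2\gamma$,
\begin{equation}\label{upfa}
h(c(t'))\,\Pro_\infty(t<T\le t')\le(A_{t'}-A_t)\,\Pro_\infty(T>t)+2x .
\end{equation}
First take $t'=t_{-k}>0$ and $t=(t'-\ell)^+$, with $k=0,1,\dots$. Then $h(c(t'))\ge e^{x+k}/2$, and by concavity $A_{t'}-A_t\le A_\gamma(k+1)\ell/\gamma\le C(k+1)e^x$. Summing over $k$, we find
$$\Pro_\infty(T\le t_z)\le Ce^{z/2},\qquad z\le0 .$$
Next, for fixed $z$ and $\eta$, \eqref{scale} and \eqref{upfa} give
$$\Pro_\infty(T>t_{z+\eta})\ge(1-\eta e^{z+\eta-w})\,\Pro_\infty(T>t_z)-o(1).$$
Iterating as before, and using the preceding bound at the first grid point, we get $\liminf\Pro_\infty(T>t_z)\ge\exp(-e^{z-w})$. The same bound justifies Fatou's lemma in \eqref{ints}, so $\liminf(\Exp_\infty[T]-\gamma)/\ell\ge w-\gamma_{\rm E}$.

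If $w>\gamma_{\rm E}$, the rule $T$ therefore satisfies the false alarm constraint for large $\gamma$, and \eqref{updelay} bounds $\cV(\gamma)$ from above. Letting $w\to\gamma_{\rm E}$ from both sides proves \eqref{expansion}.
\end{proof}

\subsection{The case of a random clock}
Suppose now that $W$ is an $\{\cF_t\}$-Brownian motion under $\Pro_\infty$ and that, for a progressively measurable process $q$,
\begin{equation}\label{girs}
u_t=\int_0^tq_s\,dW_s-\frac12\int_0^tq_s^2\,ds .
\end{equation}

\begin{theorem}\label{random}
\textup{(i)} Suppose that there are $\eps>0$, $\vartheta<1$ and $t_0>0$ such that, for arbitrarily large $t$,
\begin{equation}\label{persist}
\Pro_\infty\bigl(q_s^2\ge s^\eps\text{ for all }s\in[t_0,t]\bigr)\ge t^{-\vartheta}.
\end{equation}
Then $\cV(\gamma)=0$ for every $\gamma$, and no rule attains this value.

\textup{(ii)} Suppose that $\Exp_\infty[\qv_t^m]\le Ct^{pm}$ for all $t\ge1$, where $0<p<1$ and $m>1/(1-p)$. Then $\liminf_{\gamma\to\infty}\cV(\gamma)/\gamma^{1-p}>0$.
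\end{theorem}

\begin{proof}
(i) Fix $\delta>0$ and write $\Delta_k$ for increments over the block $[(k-1)\delta,k\delta]$. Call the block \textit{suspect} if $\Delta_ku>-2$. The process $\tilde W:=W-\int_0^\cdot q_s\,ds$ is a Brownian motion under $\Pro_0$. For $M>0$, let $T$ stop at the end of the first suspect block with $\sin(M\Delta_k\tilde W)\le0$, and at time $t$ at the latest.

Under $\Pro_0$, the variable $e^{-\Delta_ku}$ has conditional mean $1$. Given the past, a block thus passes without an alarm with probability at most $e^{-2}+1/2<2/3$. Hence $\cJ[T]\le4\delta$, whatever $M$ and $t$ are.

Let $J$ be the set of suspect blocks contained in $[0,t]$. Restricted to any of the finitely many events that specify $J$, the $\Pro_\infty$-law of the increments $\Delta_k\tilde W$ has a density. The Riemann--Lebesgue lemma gives
$$\liminf_{M\to\infty}\Pro_\infty(T=t)\ge\Exp_\infty[2^{-|J|}].$$

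Let $G_k$ be the event that block $k$ is suspect and $\Delta_k\qv\ge a_k:=\delta((k-1)\delta)^\eps$. Since $\exp(u/2+\qv/8)$ is a $\Pro_\infty$-supermartingale,
$$\Pro_\infty(G_k\,|\,\cF_{(k-1)\delta})\le e^{1-a_k/8}.$$
These bounds are summable, so $N:=\sum_k\mathbf 1_{G_k}$ has exponential moments of all orders. On the event $E$ in \eqref{persist}, we have $|J|\le N+t_0/\delta+1$. Choose $\eta>0$ with $\vartheta(1+\eta)<1$. By H\"older's inequality,
$$\Exp_\infty[2^{-N}\mathbf 1_E]\ge\Pro_\infty(E)^{1+\eta}\big/\Exp_\infty[2^{N/\eta}]^{\eta}.$$
For large $M$ we conclude that $\Exp_\infty[T]\ge t^{1-\vartheta(1+\eta)}/C$, with $C$ independent of $t$. This exceeds $\gamma$ for a suitable $t$, so $\cV(\gamma)\le4\delta$, and $\delta$ was arbitrary. The value $0$ is not attained, since $\cJ[T]\ge\Exp_0[T]>0$ whenever $\Exp_\infty[T]>0$.

(ii) Let $\cJ[T]\le d$, where $d\ge1$. Repeated use of Markov's inequality gives $\Pro_0(T>2dk)\le2^{-k}$. For $t=2dk$ with $k\ge1$, a change of measure and the exponential martingale inequality yield
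\begin{align*}
\Pro_\infty(T>t)&\le e^{k/2}2^{-k}+\Pro_\infty(u_t<-k/2)\\
&\le e^{k/2}2^{-k}+e^{-k/16}+\Pro_\infty(\qv_t>k/2).
\end{align*}
The last term is at most $\min\{1,C(d\,t^{p-1})^m\}$. Summing over $k$, we obtain $\Exp_\infty[T]\le Cd^{1/(1-p)}$, which proves the claim.
\end{proof}

\section{The case of fractional diffusion-type processes}
\subsection{The likelihood ratio: a short review}
From now on, $\xi$ is a fBm with Hurst index $H\in(0,1)$ under $\Pro_\infty$, and $\xi_t-\int_0^t\mu_s\,ds$ is one under $\Pro_0$. We put $\kappa:=H-1/2$.

Normalizing the fundamental martingale of \cite{NVV} produces a $\Pro_\infty$-Brownian motion $W$ that generates $\{\cF_t\}$. In terms of $W$, the log-likelihood ratio of \cite[Theorem 3.1]{CF} has the form \eqref{girs}, where $q$ is determined by
\begin{equation}\label{abel}
\int_0^ts^{-\kappa}q_s\,ds=\rho_1\int_0^ts^{-\kappa}(t-s)^{-\kappa}\mu_s\,ds
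\end{equation}
and $\rho_1>0$ depends only on $H$. Thus, in the model \eqref{model} it is the innovation process $W$ that acquires the drift $q$ at time $\tau$. For $H\ne1/2$, this is different from adding $\int_\tau^t\mu_s\,ds$ to a fBm, and our results concern only the model \eqref{model}.

If $\mu$ is locally H\"older continuous on $(0,\infty)$ of an order above $\kappa^+$, differentiation of \eqref{abel} gives $q_t=t^{-\kappa}\cK[\mu_{t\,\cdot}]$. Here, for a function $F$ on $(0,1]$,
\begin{equation}\label{K}
\cK[F]:=\rho_0F(1)+\rho_1\kappa\int_0^1\frac{F(1)-F(s)}{s^\kappa(1-s)^{1+\kappa}}\,ds,
\end{equation}
and $\rho_0:=\rho_1(1-2\kappa)\int_0^1(s(1-s))^{-\kappa}ds>0$. When $\kappa<0$, the terms containing $F(1)$ cancel. Hence, for $\kappa\le0$, the functional $\cK$ is integration against a positive measure on $(0,1]$.

We need two further results. Kleptsyna and Le Breton \cite[Section 3]{KLB} computed $q$ for $\mu=\xi$. In the present notation, their formula is
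\begin{equation}\label{cosh}
X_t:=t^{-\kappa}\cK[\xi_{t\,\cdot}]=\int_0^t\cosh\bigl(\kappa\log(t/s)\bigr)\,dW_s .
\end{equation}
Molchan \cite{mol} proved that, as $t\to\infty$,
\begin{equation}\label{molchan}
\Pro_\infty(\xi\ge-1\text{ on }[0,t])=t^{-(1-H)+o(1)}.
\end{equation}
For Slepian's inequality and Gaussian concentration we refer to \cite[Chapter 3]{LT}.

\subsection{Fractional diffusions}
Let $\mu_t=b(\xi_t)$, where $b$ is Lipschitz. Then $\Pro_0$ is well defined and locally equivalent to $\Pro_\infty$; see Tudor and Viens \cite[Section 3]{TV}.

\begin{theorem}\label{diffusion}
Let $0\le a\le1$, and let $b$ be a Lipschitz function such that
\begin{equation}\label{growth}
|b(x)|+(1+|x|)\,|b'(x)|\le C(1+|x|)^a\quad\text{for almost every }x .
\end{equation}
\begin{enumerate}
\item[(i)] If $a>1-1/(2H)$ and $b(x)/x^a\to\theta\ne0$ as $x\to+\infty$, then $\cV(\gamma)=0$ for every $\gamma$. In particular, the CUSUM test is not $\cJ$-optimal at any level.
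\item[(ii)] If $a<1-1/(2H)$, then $\liminf_{\gamma\to\infty}\cV(\gamma)/\gamma^{2H-1-2aH}>0$.
\end{enumerate}
\end{theorem}

For $a=1$, condition \eqref{growth} holds automatically. Part (i) therefore applies, for every $H$, to all Lipschitz drifts in the asymptotically linear class of \cite[Lemma 3]{TV}, on which \cite[Corollary 3.2]{CF} is based. This includes every fOU process.

Fix $\beta$ with $(2H-1)^+<\beta<H$. We write $\|F\|$ for the $\beta$-H\"older seminorm on $[0,1]$, and we set $R_t:=\|t^{-H}\xi_{t\,\cdot}\|$ and $\lambda:=H-\kappa^+>0$. We also let $I_0:=[0,1]$ and $I_j:=[e^{j-1},e^j]$ for $j\ge1$. To prove (i), we first keep both $\xi$ and $X$ from becoming very negative.

\begin{lemma}\label{stay}
There are $\vartheta_0<1$ and $C$ such that, for all large $n$, the event
$$E_n:=\bigl\{\min(\xi_t,\cK[\xi_{t\,\cdot}])\ge-Ct^{\kappa^+}\text{ for all }0<t\le e^n\bigr\}$$
has $\Pro_\infty$-probability at least $e^{-\vartheta_0n}$.
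\end{lemma}

\begin{proof}
For $\kappa\le0$, this follows from \eqref{molchan} and the positivity of $\cK$.

Let $\kappa>0$. By \eqref{cosh}, $X_t$ has variance $\varsigma^2t$ for a constant $\varsigma>0$. The kernel in \eqref{cosh} is positive and increasing in $t$, so $\Exp_\infty[X_sX_t]\ge\varsigma^2s$ for $s\le t$. By Slepian's inequality,
$$\Pro_\infty(X\ge-1\text{ on }[0,e^n])\ge\Pro_\infty(\varsigma W\ge-1\text{ on }[0,e^n])\ge e^{-n/2}/C .$$
On the first event, $\cK[\xi_{t\,\cdot}]\ge-t^\kappa$ for $t\le e^n$. If the minimum of $\xi$ over $[0,t]$ is negative and is attained at $s$, then \eqref{K} gives $\rho_0\xi_s\ge\cK[\xi_{s\,\cdot}]\ge-t^\kappa$. This is the required bound on $\xi$.
\end{proof}

To compare $b(x)$ with $\theta x^a$, we need the path to be positive by a margin comparable to its H\"older norm, at all scales at once. Cameron--Martin shifts are a known way of moving the barrier in a persistence problem \cite{AD}. Here the shift must also be adapted to the scales at which the path is unusually rough.

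\begin{lemma}\label{boost}
There are $\vartheta<1$ and $K$ with the following property. For all large $n$, there are a deterministic function $f$ and an event of $\Pro_\infty$-probability at least $e^{-\vartheta n}$ on which, for every $t\in[1,e^n]$, we have $f(t)\ge t^H/K$ and the function $F:=\xi_{t\,\cdot}/f(t)$ satisfies
\begin{equation}\label{shape}
\|F\|\le K,\qquad F(s)\ge s-Kt^{-\lambda}\ \text{ on }[0,1],\qquad \cK[F]\ge1/K-Kt^{-\lambda}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Z_j$ be $e^{-j(H-\beta)}$ times the $\beta$-H\"older seminorm of $\xi$ on $I_j$. By self-similarity, $\Exp_\infty[Z_j^2]\le C$. The variable $(\sum_{j\le n}Z_j^2)^{1/2}$ is the supremum of $\sum_{j\le n}c_jG_j$ over $\sum c_j^2\le1$ and over the normalized increments
$$G_j=e^{-j(H-\beta)}\,\frac{\xi_{s_j}-\xi_{r_j}}{(s_j-r_j)^\beta},\qquad r_j<s_j\text{ in }I_j .$$
Each $G_j$ has variance at most $1$. For $j\ge i+2$, the covariance of the unnormalized increments is at most $C(s_i-r_i)(s_j-r_j)e^{j(2H-2)}$ in absolute value. Hence $|\Exp_\infty[G_iG_j]|\le Ce^{-(1-H)|i-j|}$, and the variance of $\sum c_jG_j$ is bounded uniformly in $n$. By Gaussian concentration, there is $K_0$ such that
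$$\Pro_\infty\Bigl(\sum_{j\le n}Z_j^2>K_0n\Bigr)\le e^{-n}.$$

Let $0<\eta<1/2$; the constants $C$ below depend on neither $\eta$ nor $n$. Outside the last event, the integers $k_j:=\lfloor\eta Z_j\rfloor$ satisfy $\sum k_j\le\sum k_j^2\le\eta^2K_0n$. The number of such vectors $(k_0,\dots,k_n)$ is at most
$$(1-\eta)^{-n-1}\eta^{-\eta^2K_0n}\le e^{C\eta n}.$$
For large $n$, one of them therefore occurs on an event $E'\subset E_n$ with $\Pro_\infty(E')\ge\frac12e^{-(\vartheta_0+C\eta)n}$.

Fix this vector, put $\eps:=(H-\beta)/2$, and define
$$f(t):=t^H\omega(t),\qquad\omega(t):=\eta\sum_{j=0}^n\frac{1+k_j}{\cosh(\eps(\log t-j))}.$$
Note that $\eps<1/4$ and $H+\eps<1$. We have $(H-\eps)f\le tf'\le(H+\eps)f$ and $|t^2f''|\le Cf$. Consequently, $f_t(s):=f(ts)/f(t)$ is increasing and
\begin{equation}\label{ft}
s\le f_t(s)\le s^{H-\eps}\ \text{ on }[0,1],\qquad\|f_t\|\le C,\qquad\cK[f_t]\ge1/C .
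\end{equation}
The last inequality follows from monotonicity when $\kappa\ge0$, and from the positivity of $\cK$ when $\kappa<0$.

The same derivative bounds give $|\cK[f'(t\,\cdot)]|\le Cf(t)/t$; the singularity at $0$ in \eqref{K} is of order at most $s^{-1/2-\eps}$. The squared Cameron--Martin norm of $f$ is thus
$$\int_0^\infty t^{-2\kappa}\cK[f'(t\,\cdot)]^2\,dt\le C\int_0^\infty\omega(t)^2\,\frac{dt}t\le C\eta^2\sum_{j\le n}(1+k_j)^2\le C\eta^2n .$$
By the Cameron--Martin formula and H\"older's inequality with exponents $1+\eta$ and $1+1/\eta$,
$$\Pro_\infty(E')\le\Pro_\infty(E'+f)^{1/(1+\eta)}\,e^{C\eta n}.$$
We fix $\eta$ so small that $\Pro_\infty(E'+f)\ge e^{-\vartheta n}$ for some $\vartheta<1$ and all large $n$.

It remains to check \eqref{shape} on $E'+f$. Let $t\in I_j$ with $1\le j\le n$. Then $\omega(t)\ge\eta/2$, and every path $\xi\in E'$ satisfies
$$R_t\le C\sum_{i\le j}e^{-2\eps(j-i)}Z_i\le C\eta^{-2}\omega(t).$$
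For the shifted path $\xi+f$, the function in question is $F=f_t+\xi_{t\,\cdot}/f(t)$. The second summand has seminorm at most $C\eta^{-2}$. Since $E'\subset E_n$, both this summand and its image under $\cK$ are at least $-C\eta^{-1}t^{-\lambda}$. Together with \eqref{ft}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{diffusion}]
For $\Lambda\ge1$, put $b_\Lambda(x):=\Lambda^{-a}b(\Lambda x)$. By \eqref{growth}, $|b_\Lambda(x)|\le C(1+|x|)$ and $|b_\Lambda'(x)|\le C|x|^{a-1}$. Distinguishing whether $|x-x'|\le|x|/2$ or not, we obtain, uniformly in $\Lambda$,
\begin{equation}\label{bl}
|b_\Lambda(x)-b_\Lambda(x')|\le C(1+|x|+|x'|)\min\{1,|x-x'|/|x|\}.
\end{equation}

(i) We claim that $|\cK[b_\Lambda\circ F]|$ is bounded away from zero when $t$ is large, $\Lambda\ge t^H/K$, $F(0)=0$ and \eqref{shape} holds. If not, it tends to zero along a sequence with $t\to\infty$. By the Arzel\`a--Ascoli theorem, we may assume that $F\to F_*$ uniformly. Then $F_*(s)\ge s$ and, by dominated convergence, $\cK[F_*]\ge1/K$.

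For $0<s\le1$ we have $b_\Lambda(F(s))\to\theta F_*(s)^a$. Eventually $F(1)\ge1/2$, so \eqref{bl} gives $|b_\Lambda(F(1))-b_\Lambda(F(s))|\le C(1-s)^\beta$. Hence $\cK[b_\Lambda\circ F]\to\theta\,\cK[F_*^a]$.

If $\kappa\le0$, then $\cK[F_*^a]>0$ by positivity. If $\kappa>0$, the concavity of $x^a$ and \eqref{K} give
$$\cK[F_*^a]\ge aF_*(1)^{a-1}\cK[F_*]+\rho_0(1-a)F_*(1)^a>0 .$$
This contradiction proves the claim.

On the event of Lemma \ref{boost} we take $\Lambda=f(t)$ and find
$$|q_t|=t^{-\kappa}\Lambda^a\,|\cK[b_\Lambda\circ F]|\ge t^{aH-\kappa}/C,\qquad t_0\le t\le e^n,$$
with $t_0$ and $C$ independent of $n$. Since $aH>\kappa$, Theorem \ref{random}(i) applies.

(ii) Now $\kappa>0$, and $p:=2-2H+2aH$ lies in $(0,1)$. As $\beta>2\kappa$, we can choose $\nu$ with $\kappa/\beta<\nu<1/2$. We use \eqref{bl} with $\Lambda=t^H$, together with $\min\{1,z\}\le z^\nu$. From \eqref{K}, we get
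$$q_t^2\le Ct^{p-1}(1+R_t)^4\bigl(1+|t^{-H}\xi_t|^{-2\nu}\bigr),\qquad t\ge1 .$$
By self-similarity, for $j\ge1$ the integral of $q^2$ over $I_j$ is at most $Ce^{jp}$ times a variable distributed as
$$(1+R_1)^4\Bigl(1+\int_0^1|\xi_s|^{-2\nu}ds\Bigr).$$
This variable has all moments. Indeed, $R_1$ has Gaussian tails. Moreover, the conditional variance of $\xi_t$ given $\cF_s$ is at least $(t-s)^{2H}/C$ and $2\nu<1$, so successive conditioning gives
$$\Exp_\infty\prod_{i=1}^m|\xi_{s_i}|^{-2\nu}\le C^m\prod_{i=1}^m(s_i-s_{i-1})^{-2\nu H},\qquad0=s_0<s_1<\dots<s_m,$$
which is integrable. For $t\le1$, the Lipschitz property gives $|q_t|\le Ct^{-\kappa}(1+R_1)$. By Minkowski's inequality, $\Exp_\infty[\qv_t^m]\le C_mt^{pm}$ for all $t\ge1$ and $m\ge1$, and Theorem \ref{random}(ii) applies.
\end{proof}

\subsection{Deterministic and polynomial drift}
For deterministic drifts, Theorem \ref{rigid} shows that the example of \cite{CF} is essentially the only one.

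\begin{corollary}
Let $\mu$ be deterministic. Suppose that $q$ is continuous on $(0,\infty)$, and that $\int_0^tq_s^2\,ds$ is finite for all $t$ and tends to infinity. Then the CUSUM test is $\cJ$-optimal at some level if and only if $\mu_t=\theta t^{H-1/2}$ almost everywhere, for some $\theta\ne0$.
\end{corollary}

\begin{proof}
By Theorem \ref{rigid} and continuity, optimality is equivalent to $q$ being a nonzero constant. Every such constant arises from a drift $\theta t^\kappa$, and the Abel equation \eqref{abel} determines $\mu$ uniquely.
\end{proof}

When $\mu_t=t^\alpha$ with $\alpha+1>H$, it is shown in \cite[(24)]{CF} that $\qv_t=v_{H,\alpha}t^p$, where $p=2(\alpha+1-H)$ and $v_{H,\alpha}>0$ is explicit. The next statement covers all the exponents $\alpha+1>H$ other than $H+1/2$.

\begin{corollary}
Let $\mu_t=t^\alpha$.
\begin{enumerate}
\item[(i)] If $H<\alpha+1<H+1/2$, then every CUSUM test has infinite worst-case delay, and \eqref{expansion} holds with $v=v_{H,\alpha}$ and $p=2(\alpha+1-H)$.
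\item[(ii)] If $\alpha+1>H+1/2$, then $\cV(\gamma)=0$ for every $\gamma$, and no optimal rule exists.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is Theorem \ref{sharp}. In part (ii), $q_t^2=v_{H,\alpha}\,p\,t^{p-1}$ with $p>1$, so Theorem \ref{random}(i) applies.
\end{proof}

For $\alpha=0$ we have $v_{H,0}=1/\lambda_H$ and $p=2-2H$, which gives \eqref{linear} for $H\ne1/2$.

\section{Conclusions}
In the model of \cite{CF}, the exponent $H+1/2$ separates two regimes of Lorden's original problem. Below it, no rule achieves a delay that is logarithmic in the period of false alarms, and for polynomial drifts a linearly decreasing threshold attains our lower bound to three terms. Above it, the minimax delay is zero, both for polynomial drifts and for the fractional diffusions of Theorem \ref{diffusion}(i). For these models, the optimality that \cite{CF} establishes in Kullback--Leibler time cannot be carried over to actual time.

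Two questions about fractional diffusions are left open. We have not treated the critical growth $a=1-1/(2H)$, and we do not claim that the exponent in Theorem \ref{diffusion}(ii) is sharp.

\end{document}
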